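\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[A short proof of exact relaxation]{Sparse Learning in Shallow Neural Networks: A Short Proof of Exact Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Zuazua proved that three $\ell^1$ training problems for shallow neural networks have the same values as their convex relaxations over measures, once there are as many neurons as samples. They also showed that the relaxed solution sets are non-empty, convex and weak-$*$ compact, and that their extreme points are optimal networks. We give a short, self-contained proof of the whole statement.

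The values are compared through the triangle inequality for a seminorm on the space of labels, before any minimizer is known to exist. One lemma of linear algebra both removes the surplus neurons and identifies the extreme points. We invoke no representer theorem, no Krein--Milman theorem and no separation theorem.
\end{abstract}

\maketitle

\section{Introduction}

A shallow neural network (NN) with $P$ neurons and activation function $\sigma$ is a map
\begin{equation*}
 f(x,\Theta)=\sum_{j=1}^P\omega_j\,\sigma(\langle a_j,x\rangle+b_j),\qquad x\in\R^d.
\end{equation*}
Its parameters are $\Theta=(\omega_j,\theta_j)_{j=1}^P$, where $\omega_j\in\R$ and $\theta_j=(a_j,b_j)$ lies in a given set $\Omega\subset\R^{d+1}$. Training is non-convex in $\Theta$, but becomes convex when the sum is replaced by an integral against a signed measure on $\Omega$. The main theorem of Liu and Zuazua \cite[Thm.~2.9]{LZ} says that this relaxation is exact for $\ell^1$ training on $N\le P$ samples. Our purpose is to simplify its proof.

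\subsection{Motivation and problems statement}
Fix pairwise distinct features $x_1,\dots,x_N\in\R^d$ and labels $Y=(y_1,\dots,y_N)\in\R^N$. The outputs of one neuron on these features form the vector
\begin{equation*}
 \psi(\theta)\coloneqq\big(\sigma(\langle a,x_i\rangle+b)\big)_{i=1}^N\in\R^N,\qquad\theta=(a,b)\in\Omega.
\end{equation*}
The three problems of \cite{LZ} can all be written as
\begin{equation}\label{P}\tag{P}
 \inf_{\Theta\in(\R\times\Omega)^P}J_P(\Theta),\qquad
 J_P(\Theta)\coloneqq\sum_{j=1}^P|\omega_j|+F\Big(\sum_{j=1}^P\omega_j\psi(\theta_j)\Big),
\end{equation}
with the following choices of $F\colon\R^N\to[0,+\infty]$:
\begin{itemize}
 \item \emph{exact representation}: $F(z)=0$ if $z=Y$, and $F(z)=+\infty$ otherwise;
 \item \emph{approximate representation}: $F(z)=0$ if $\|z-Y\|_{\ell^\infty}\le\epsilon$, and $F(z)=+\infty$ otherwise, where $\epsilon\ge0$;
 \item \emph{regression}: $F(z)=\frac{\lambda}{N}\sum_{i=1}^N\ell(z_i-y_i)$, where $\lambda>0$ and $\ell\colon\R\to[0,+\infty]$ is proper, convex and lower semicontinuous (l.s.c.).
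\end{itemize}
In each case $F$ is non-negative, proper, convex and l.s.c. Nothing else about it will be used.

In \cite{LZ}, the equality of values comes at the end of a chain. The relaxed problem has solutions; their set has an extreme point by the Krein--Milman theorem; and this point has at most $N$ atoms by the Fisher--Jerome theorem. We show that the values can be compared without this chain, and that the comparison supplies the tool for the extreme points as well.

\subsection{Methodology and main results}
The result is stated as Theorem~\ref{thm:main}. Its proof rests on three observations.

\medskip
\textit{Feasibility.} In any non-empty set of features, one explicit neuron isolates a point of largest Euclidean norm. Hence the vectors $\psi(\theta)$ span $\R^N$ (Lemma~\ref{lem:span}).

\medskip
\textit{Relaxation.} The infimal $\ell^1$ cost of producing $z\in\R^N$ with a finite network, of any width, is a seminorm of $z$. By the triangle inequality, the outputs of any measure are reproduced exactly by a finite network, at an arbitrarily small extra cost.

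\medskip
\textit{Sparsity.} A measure with more than $N$ support points lies inside a segment on which the outputs are constant and the total variation is affine. At one end the support is smaller and the total variation is no larger (Lemma~\ref{lem:segment}). Moving to that end prunes a network. Moving slightly in both directions shows that a solution with such a support is not extreme.

\subsection{Main contributions}
The theorem is due to Liu and Zuazua, and the devices we use are classical. Our contribution is a shorter route, which comes from two choices. First, we allow slack in the cost but none in the outputs. This respects exact constraints, is enough to compare infima, and makes it unnecessary to produce an extreme point or an exact cubature formula. Second, we perturb arbitrary measures rather than minimizers, so that one lemma serves for both the values and the extreme points. The three problems are handled together. Table~\ref{tab} lists what each part of the proof relies on.

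\begin{table}[h]
\small
\begin{tabular}{|l|p{6.2cm}|p{5.2cm}|}
\hline
Part & In \cite{LZ} & Here\\ \hline
Feasibility & induction, Milman, Hahn--Banach & one explicit neuron\\ \hline
Values & Fisher--Jerome and Krein--Milman & triangle inequality, Lemma~\ref{lem:segment}\\ \hline
Solution sets & Fisher--Jerome; a separate Banach--Alaoglu argument for regression & Banach--Alaoglu, once\\ \hline
Extreme points & Fisher--Jerome; an auxiliary problem for regression & Lemma~\ref{lem:segment} again\\ \hline
\end{tabular}
\smallskip
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Related works}
\textit{Finite-sample representation.} Interpolation with $N$ neurons is proved in \cite[Thm.~5.1]{Pinkus} by excluding an annihilating vector, and in \cite{Zhang} by a triangular system. For bounded parameters, \cite[Thm.~2.4]{LZ} separates an extreme point of the convex hull of the features from the others. Lemma~\ref{lem:span} combines the first and last of these ideas with the familiar fact that a farthest point is exposed.

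\medskip
\textit{Representer theorems.} Minimizers with at most $N$ atoms go back to Zuhovicki\u{\i}; see \cite{Boyer} for the history. Fisher and Jerome \cite{FJ} described the extreme minimizers, and a self-contained proof of a generalization is given in \cite[Thm.~7]{UFW}. These are the closest predecessors of Lemma~\ref{lem:segment} and of Step~3 below: reweighting a measure on $N+1$ disjoint sets is their idea, and a related perturbation appears in \cite{Douglas}. The abstract versions in \cite{Boyer,BC} allow a general fidelity term $F$, as we do, and rest on the theorems of Dubins--Klee and Carath\'eodory. In this approach sparse solutions are obtained through the Krein--Milman theorem; see \cite[App.~A.9]{NN} for a recent instance.

\medskip
\textit{Convex hulls and atomic norms.} A second approach applies Carath\'eodory's theorem in $\R^N$. It gives $N+1$ atoms in \cite{Rosset} and $N$ atoms in \cite[Sec.~2.2]{Bach}. It requires knowing that a barycenter lies in the convex hull itself and not just in its closure (compare \cite{Richter}), and it does not describe the extreme solutions. Step~1 below is closest to this approach, with the triangle inequality in place of that requirement. Our seminorm is the atomic norm of \cite{CRPW}, the finite-network counterpart of the variation norm in \cite{Bach}. Following a linear dependence until a coefficient vanishes is the usual proof of Carath\'eodory's theorem, and it also underlies \cite[Alg.~1]{LZ}.

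\subsection{Organization}
Section~\ref{sec:relax} states the two lemmas and proves the theorem. Section~\ref{sec:disc} collects remarks on which the proof does not depend. The lemmas are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, and $\val(\cdot)$ and $S(\cdot)$ for the value and the solution set of a problem. A point of a convex set is extreme if it is not the midpoint of two distinct points of the set.

For compact $\Omega$, the space $\M(\Omega)$ of finite signed Borel measures is the dual of $C(\Omega)$, with dual norm $\TV{\mu}=|\mu|(\Omega)$. Its closed balls are weak-$*$ compact by the Banach--Alaoglu theorem \cite[Thm.~3.16]{Brezis}. The support $\supp\mu$ is the complement of the largest open $|\mu|$-null set. The measures whose support has at most $N$ points, that is, the combinations of at most $N$ Dirac masses, form the set $\M_N(\Omega)$.

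\section{Relaxation of the learning problems}\label{sec:relax}

We work under the hypotheses of \cite{LZ}.

\begin{ass}\label{ass}
The function $\sigma\colon\R\to\R$ is continuous, vanishes on $(-\infty,0]$, and is positive on $(0,+\infty)$. The set $\Omega\subset\R^{d+1}$ is a compact neighborhood of the origin.
\end{ass}

\subsection{Finite-sample representation property}
Feasibility is needed only in the following form.

\begin{lem}\label{lem:span}
Under Assumption~\ref{ass}, the vectors $\psi(\theta)$, $\theta\in\Omega$, span $\R^N$.
\end{lem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

\subsection{Relaxed problems}
For $\mu\in\M(\Omega)$, let $\phi\mu\coloneqq\int_\Omega\psi\,d\mu\in\R^N$. The relaxation of \eqref{P} is
\begin{equation}\label{PR}\tag{PR}
 \inf_{\mu\in\M(\Omega)}J(\mu),\qquad J(\mu)\coloneqq\TV{\mu}+F(\phi\mu).
\end{equation}

\begin{lem}\label{lem:segment}
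Suppose that the support of $\mu\in\M(\Omega)$ has more than $N$ points. Then there are $\eta\in\M(\Omega)$ and $\tau\in(0,1]$ such that
\begin{equation*}
 \phi\eta=0,\qquad\supp(\mu-\eta)\subsetneq\supp\mu,
\end{equation*}
and $t\mapsto\TV{\mu-t\eta}$ is affine and non-increasing on $[-\tau,1]$.
\end{lem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

\begin{thm}[Liu--Zuazua]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $P\ge N$. For each of the exact representation, approximate representation and regression problems:
\begin{enumerate}
 \item $\val\eqref{PR}=\val\eqref{P}$;
 \item $S\eqref{PR}$ is non-empty, convex and weak-$*$ compact;
 \item every extreme point of $S\eqref{PR}$ equals $\sum_{j=1}^N\omega_j\delta_{\theta_j}$ for some solution $(\omega_j,\theta_j)_{j=1}^N$ of \eqref{P} with $P=N$.
\end{enumerate}
\end{thm}

\begin{proof}
A network $\Theta$ defines a measure $\mu_\Theta=\sum_j\omega_j\delta_{\theta_j}$ with $J(\mu_\Theta)\le J_P(\Theta)$, so $\val\eqref{PR}\le\val\eqref{P}$. Conversely, by listing each atom once and padding with zero weights,
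\begin{equation}\label{eq:list}
 \text{every $\nu\in\M_N(\Omega)$ equals $\mu_\Theta$ for some $\Theta\in(\R\times\Omega)^P$ with $J_P(\Theta)=J(\nu)$.}
\end{equation}

\smallskip
\noindent\textbf{Step 1} (Values). For $z\in\R^N$, set
\begin{equation*}
 g(z)\coloneqq\inf\big\{\TV{\nu}\;\big|\;\nu\in\M(\Omega)\text{ has finite support and }\phi\nu=z\big\}.
\end{equation*}
This is finite by Lemma~\ref{lem:span}. It is a seminorm, because the finitely supported measures form a vector space and $\phi$ is linear. Taking $\nu=\delta_\theta$ gives $g(\psi(\theta))\le1$. Hence, for every $\mu\in\M(\Omega)$,
\begin{equation}\label{eq:triangle}
 g(\phi\mu)=g\Big(\int_\Omega\psi\,d\mu\Big)\le\int_\Omega g(\psi)\,d|\mu|\le\TV{\mu}.
\end{equation}
(For a simple integrand, the first inequality is the triangle inequality. It passes to uniform limits because seminorms on $\R^N$ are Lipschitz.)

Let $r>\TV{\mu}$. By \eqref{eq:triangle}, there is a finitely supported $\nu$ with $\phi\nu=\phi\mu$ and $\TV{\nu}\le r$. Choose one with the fewest atoms. It has at most $N$, since otherwise Lemma~\ref{lem:segment} would give another such measure, $\nu-\eta$, with fewer. By \eqref{eq:list},
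\begin{equation*}
 \val\eqref{P}\le J(\nu)\le r+F(\phi\mu).
\end{equation*}
Letting $r\downarrow\TV{\mu}$ and taking the infimum over $\mu$ proves (1).

\medskip
\noindent\textbf{Step 2} (Solution set). The map $\phi$ is onto by Lemma~\ref{lem:span}, and $F$ is proper, so $0\le\val\eqref{PR}<+\infty$. Both terms of $J$ are convex and weak-$*$ l.s.c., since $\TV{\cdot}$ is a dual norm and $\phi$ is linear and weak-$*$ continuous. Also $J\ge\TV{\cdot}$. By the Banach--Alaoglu theorem, the nested sets $\{J\le r\}$, for $r>\val\eqref{PR}$, are therefore non-empty, convex and weak-$*$ compact. So is their intersection, $S\eqref{PR}$.

\medskip
\noindent\textbf{Step 3} (Extreme points). Let $\mu\in S\eqref{PR}\setminus\M_N(\Omega)$, and take $\eta$ and $\tau$ from Lemma~\ref{lem:segment}. The strict inclusion of supports gives $\eta\ne0$. The function $t\mapsto J(\mu-t\eta)$ is affine on $[-\tau,1]$ and minimal at the interior point $0$, so it is constant. Thus $\mu\pm\tau\eta\in S\eqref{PR}$, and $\mu$ is not extreme.

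Every extreme point therefore lies in $\M_N(\Omega)$. By \eqref{eq:list} with $P=N$, it equals $\mu_\Theta$ for some $\Theta$ with $J_N(\Theta)=\val\eqref{PR}$. By (1), this $\Theta$ solves \eqref{P} with $P=N$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The role of compactness}
Weak-$*$ compactness enters only in Step~2.

\begin{rem}[It is contained in (2)]
Take $\sigma(u)=\max\{u,0\}$, $N=1$, $x_1=0$, $y_1=1$ and $\Omega=[-1,1]^{d+1}$. The relaxed solutions of the exact representation problem are the probability measures on the face $\{b=1\}$. So assertion (2) itself includes the weak-$*$ compactness of the probability measures on a cube.
\end{rem}

\begin{rem}[It is not needed for (1)]
Step~1 uses neither the convexity nor the semicontinuity of $F$, and it needs only that $\psi$ be a bounded Borel map whose values span $\R^N$. For instance, it applies to the previous example with the open cube $\Omega=(-1,1)^{d+1}$. There both values equal $1$ and neither is attained, so there is no extreme solution to work with.
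\end{rem}

\begin{rem}[Existence of extreme points]
The proof in \cite{LZ} also shows that $S\eqref{PR}$ has an extreme point. This too can be seen in finite dimensions. The function $J_N$ has compact sublevel sets, hence a minimizer $\Theta$, and $\mu_\Theta\in S\eqref{PR}$ by (1). Let $K=\{\theta_1,\dots,\theta_N\}$. The solutions carried by $K$ form a non-empty compact subset of $\R^K$; let $\mu$ be one of largest Euclidean norm.

Suppose that $2\mu=\mu'+\mu''$ with $\mu',\mu''\in S\eqref{PR}$. Both terms of $J$ are convex and $J$ takes the same value at the three measures, so
\begin{equation*}
 \TV{\mu'}+\TV{\mu''}=2\TV{\mu}=2|\mu|(K)\le|\mu'|(K)+|\mu''|(K).
\end{equation*}
Hence $\mu'$ and $\mu''$ are carried by $K$, and the parallelogram law gives $\mu'=\mu''$.
\end{rem}

\subsection{Weighted penalties}
The penalty $\sum_j|\omega_j|\|a_j\|$ is left for future work in \cite[Rem.~3.5]{LZ}, because the Fisher--Jerome theorem does not cover it.

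\begin{rem}\label{rem:weights}
Assertion (1) holds for the penalty $\sum_j|\omega_j|w(\theta_j)$ and its relaxation $\int_\Omega w\,d|\mu|$, for any continuous $w\ge0$. Indeed, substitute this integral for $\TV{\mu}$ in Lemma~\ref{lem:segment} and Step~1. Then $g$ is still a seminorm, and $g(\psi(\theta))\le w(\theta)$ gives \eqref{eq:triangle}. In the proof of Lemma~\ref{lem:segment} below, the positivity of the masses $\TV{\mu_j}$ serves only to find a positive $c_j$. With weights, this is automatic if $s>0$, and is arranged by the choice of sign if $s=0$.
\end{rem}

\section{Technical proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
We show that no $p\in\R^N\setminus\{0\}$ is orthogonal to every $\psi(\theta)$. Among the indices with $p_i\ne0$, let $k$ maximize $\|x_k\|$. For every other such index $i$, since $x_i\ne x_k$,
\begin{equation*}
 2\langle x_k,x_i\rangle<\|x_k\|^2+\|x_i\|^2\le2\|x_k\|^2.
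\end{equation*}
Choose $\gamma<\|x_k\|^2$ with $\langle x_k,x_i\rangle\le\gamma$ for all these $i$. For small $t>0$, the point $\theta=t(x_k,-\gamma)$ lies in $\Omega$, and
\begin{equation*}
 \langle p,\psi(\theta)\rangle=p_k\,\sigma\big(t(\|x_k\|^2-\gamma)\big)\ne0.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
Take disjoint open balls $B_0,\dots,B_N$ centered at points of $\supp\mu$, and let $\mu_j\ne0$ be the restriction of $\mu$ to $B_j\cap\Omega$. The $N+1$ vectors $\phi\mu_j\in\R^N$ satisfy a non-trivial relation $\sum_jc_j\,\phi\mu_j=0$. Choose its sign so that $s\coloneqq\sum_jc_j\TV{\mu_j}\ge0$. Then some $c_j$ is positive, so we may scale the relation to have $\max_jc_j=1$.

Put $\eta=\sum_jc_j\mu_j$ and $\tau=1/\max_j|c_j|$. Then $\phi\eta=0$. The measure $\mu-t\eta$ equals $(1-tc_j)\mu$ on $B_j$, and $\mu$ outside the balls. For $t\in[-\tau,1]$ all the factors $1-tc_j$ are non-negative, whence
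\begin{equation*}
 \TV{\mu-t\eta}=\TV{\mu}-ts.
\end{equation*}
Finally, $\supp(\mu-\eta)$ is contained in $\supp\mu$ and omits the center of any ball with $c_j=1$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conc}

\textit{Conclusion.} The relaxation gap vanishes for $P\ge N$ because the cost of finite networks obeys the triangle inequality and any $N+1$ vectors of $\R^N$ are dependent. The same dependence bounds the number of atoms of an extreme solution.

\medskip
\textit{Perspectives.} For weights that vanish somewhere, such as $w(a,b)=\|a\|$, Remark~\ref{rem:weights} gives the equality of values, but the penalty no longer controls the total variation. Step~2 does not apply to them, and the existence and compactness of relaxed solutions call for a separate study.

\end{document}
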